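# Localized Group Matching Pursuit for Logistic Regression with Interactions of Arbitrary Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic regression on $p$ categorical factors, of which an unknown $K$ enter the model through interactions of order at most $d$. The factors may be dependent: we assume only that each level of each factor has probability at least $\delta$ given all the other factors. The coefficients are unrestricted and may tend to infinity. We propose a greedy procedure, Logit-LMP, which runs in polynomial time for fixed $d$ and has excess risk $(K\log n/\delta)^{O_d(1)}\log(p)/n$. After a thresholding step it retains every sufficiently influential factor and no irrelevant one. No norm bound, margin, strong convexity or incoherence condition is required. In the noiseless limit we obtain an attribute-efficient learner for degree-$d$ polynomial threshold functions, with sample size nearly linear in $1/\epsilon$, under all such distributions. To our knowledge, for $d\ge2$ no published efficient method has sample size polynomial in $K$, $\log p$ and $1/\epsilon$, even for uniform bits. The main ingredient is a structural property of the design: every large set of rows contains a large subset on which all sparse interaction models can be well conditioned at once.

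## 1 Introduction

Many classification problems involve a large number of categorical predictors, a few of which act jointly on the response. DNA sequence analysis is a typical case. Each position is a factor with four levels, and each interaction between positions contributes a group of dummy variables. Two features make such problems hard to analyze. The factors are dependent, and their effects can be close to logical rules, so that the coefficients are huge and live on many scales. The curvature of the likelihood then comes from a small and unknown part of the sample, on which the dummy variables may be almost collinear.

Most guarantees for penalized likelihood exclude this situation. The analysis of the logistic Group Lasso in [19] keeps the class probabilities away from 0 and 1. The bounds of [13], for a multiplicative weights method under the design assumption used here, grow with the $l_1$-norm of the coefficients. Strong signals have been treated for sparse main effects under Gaussian design [18], and for dense models, where the sample size exceeds the dimension [5, 6].

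Greedy methods face the same obstacle. Lozano, Świrszcz and Abe [16] introduced Logistic Group Orthogonal Matching Pursuit (Logit-GOMP) and applied it to dependent factors with two-way interactions. Their prediction bounds, like those of [1, 10, 21], involve either a norm of the coefficients or a restricted strong convexity constant. Their selection condition ranges over the whole orthant of possible pseudo-residuals. They left the probabilistic analysis open.

In the noiseless limit the problem becomes attribute-efficient learning of polynomial threshold functions: reach error $\epsilon$ in polynomial time from $\mathrm{poly}(K,\log p,1/\epsilon)$ examples. With no assumption on the design, this is a long-standing problem already for decision lists [14]. For $d=1$ and unconcentrated distributions, the bound of [15] is exponential in $1/\epsilon$. For $d\ge2$, a polynomial bound is known for independent Gaussian inputs [23]. For uniform bits one can estimate the low-degree Fourier coefficients, but the best published bound on the accuracy needed is of Ackermann type in $1/\epsilon$ [8]. That route requires superpolynomial accuracy even when $d=1$ [7].

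We propose *Logistic Localized Matching Pursuit* (Logit-LMP), which handles every fixed $d$, dependent factors and arbitrary coefficients. As in [16], we seek a property of the design that covers every residual the algorithm could meet. Ours concerns every large set of rows. We show that after trimming such a set, all the ill conditioning can be attributed to a few factors, which linear programming finds. The proof is by induction on the degree. Once sparse polynomials of degree $s-1$ are spread over many rows, a nearly vanishing polynomial of degree $s$ predicts one of its factors on many rows. Only a few factors can be predictable in this way.

Several tools are borrowed. Trimming by leverage comes from [4, 9], and giving special treatment to a few coordinates in sparse regression appears in [12]. That conditioning on a likely event makes few coordinates predictable is a familiar principle, see for example [22]. Polynomials that nearly vanish on a dense set were studied by other means in [8].

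## 2 Localized Matching Pursuit in Logistic Regression

### 2.1 Model Formulation

We observe $(\mathbf x_i,y_i)_{i=1}^n$, where $y_i\in\{0,1\}$ and the rows $\mathbf x_i$ are independent copies of $X\in\{0,\dots,q-1\}^p$. Throughout, $n\ge3$ and $p,q\ge2$.

**Assumption A1:** *$\Pr(X_j=a\mid X_{-j})\ge\delta$ for every factor $j$ and level $a$.*

This implies $q\le1/\delta$. Decreasing $\delta$ if necessary, we take $1/\delta$ to be an integer.

A *term* $T$ is a set of pairs $(j,a)$ with $a\neq0$ and distinct factors $j$. Its dummy variable is $z_T(x)=\prod_{(j,a)\in T}1\{x_j=a\}$. Let $\mathcal P_s$ be the span of the $z_T$ with $|T|\le s$, and let $\mathcal P_s(H)$ be the subspace using only factors in $H$. The sparse interaction models are
$$\mathcal P_{d,K}=\bigcup_{|J|\le K}\mathcal P_d(J).$$
A function $\eta$ predicts the class probability $\sigma(\eta(x))$, where $\sigma(t)=1/(1+e^{-t})$. Its negative log-likelihood is
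$$L(\eta)=\sum_{i=1}^n\big[\log(1+e^{\eta(\mathbf x_i)})-y_i\eta(\mathbf x_i)\big].$$
We write $L_A$ for the sum over a set $A$ of rows.

Let $x^{j\to a}$ denote $x$ with factor $j$ set to $a$, and put $\partial_{j,a}P(x)=P(x^{j\to a})-P(x^{j\to0})$. This operator sends $z_T$ to $z_{T\setminus\{(j,a)\}}$ if $(j,a)\in T$, and to zero otherwise. Write $\partial_T=\prod_{(j,a)\in T}\partial_{j,a}$.

Given a set $H$ of factors, each $P\in\mathcal P_s$ has a unique expansion with coefficients $P_T\in\mathcal P_{s-|T|}(H)$:
$$P=\sum_Tz_TP_T,\qquad P_T=\sum_{S\supseteq T}(-1)^{|S\setminus T|}z_{S\setminus T}\,\partial_SP.\tag{1}$$
Here $S$ and $T$ range over terms avoiding $H$. The second identity is the Möbius inversion of $\partial_TP=\sum_{S\supseteq T}z_{S\setminus T}P_S$.

### 2.2 Logit-LMP

The method has two parts. The subroutine Core (Figure 1) finds a well conditioned part of a given set of rows. The main loop (Figure 2) covers the sample by such parts and takes a greedy step on one of them.

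**Parameters.** Fix a failure probability $\alpha\in(0,1)$. Put $b=\lceil\log n\rceil$, $\bar K=(Kq)^d$ and $\tau_s=2^{s-d}/(4\bar K)$. Starting from $M_0=1$ and $h_0=0$, define for $s=1,\dots,d$
$$\begin{aligned}
&\theta_s=\frac{\tau_s}{8M_{s-1}},\qquad C_s=\frac{128M_{s-1}}{\delta\theta_s},\qquad \kappa_s=\frac{8b}{\delta\theta_s},\qquad \mu_s=\Big\lceil\frac{2^{2s+6}\log(2nq)}{\theta_s^2}\Big\rceil,\\
&\nu_s=\kappa_s(s\mu_s+1),\qquad h_s=h_{s-1}+\nu_s,\qquad D_s=(qh_s)^s,\\
&R_s=\Big\lceil\frac{4\nu_sD_s^2\log(nD_s)}{\theta_s}\Big\rceil,\qquad\lambda_s=\frac{R_s+1}{\tau_s},\qquad M_s=\lambda_sC_s,\\
&U_s=\big\lceil2^{s+3}\kappa_sh_sD_s\log(pq)+\log(4d/\alpha)\big\rceil .
\end{aligned}$$
Finally let
$$M=2^{d+5}\bar KD_dR_dM_d,\qquad\Xi=12\cdot10^6\,b^3M^3,\qquad n_0=\max_s\max\{R_s,4U_s/\theta_s\}.$$

Only the orders of magnitude matter. Let $\xi=K\log n/\delta$. If $M_{s-1},h_{s-1}\le\xi^c$, then $M_s,h_s\le\xi^{O(s(c+d))}$. Hence $M$, $\Xi$ and $n_0/\log(p/\alpha)$ are at most $\xi^{(2d)^{O(d)}}$.

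**Cores.** Fix a set $I$ of $N$ rows. For $A\subseteq I$ let
$$\|f\|_{\infty,A}=\max_{i\in A}|f(\mathbf x_i)|,\qquad\|f\|_{1,A}=\frac1N\sum_{i\in A}|f(\mathbf x_i)|.$$
The *leverage* of a point $x$ is
$$\ell_{s,H,A}(x)=\sup\Big\{Q(x)^2:\ Q\in\mathcal P_s(H),\ \sum_{i\in A}Q(\mathbf x_i)^2\le1\Big\}\in[0,\infty].$$
It is determined by the Gram matrix, over $A$, of the dummy variables spanning $\mathcal P_s(H)$.

Core builds row sets $I=A_0\supseteq\dots\supseteq A_d$ and factor sets $\emptyset=H_0\subseteq\dots\subseteq H_d$. These define seminorms on $\mathcal P_s$. Put $\Psi_0(P)=|P|$ for constants, and
$$\Omega_{s,H}(P)=\sum_{j\notin H}\sum_{a\ne0}\Psi_{s-1}(\partial_{j,a}P),\qquad\Psi_s(P)=\|P\|_{\infty,A_s}+\lambda_s\Omega_{s,H_s}(P).$$
Unrolling the recursion writes each seminorm as a sum of *components*:

- $\Psi_0$ is its own only component.
- The components of $\Omega_{s,H}$ are the maps $P\mapsto\omega(\partial_{j,a}P)$, where $j\notin H$ and $\omega$ is a component of $\Psi_{s-1}$. We say that $j$ *leads* this component.
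- The components of $\Psi_s$ are $\|\cdot\|_{\infty,A_s}$ and $\lambda_s$ times those of $\Omega_{s,H_s}$.

Thus a component is the maximum over $A_{s-t}$ of the absolute value of a $t$-fold derivative, times a weight that is at least 1.

> **Input:** A set $I$ of $N\ge n_0$ rows.
>
> **For** $s=1,\dots,d$, set $A=A_{s-1}$ and $H=H_{s-1}$, and do the following.
>
> 1. *(Trim)* While some $i\in A$ has $\ell_{s,H,A}(\mathbf x_i)>R_s/N$, delete it from $A$.
> 2. *(Probe)* Look for $P\in\mathcal P_s$ and a component $\omega$ of $\Omega_{s,H}$ with
> $$\omega(P)>C_s\|P\|_{1,A}+\tau_s\Omega_{s,H}(P).\tag{$*$}$$
> 3. If there is none, set $A_s=A$ and $H_s=H$, and end stage $s$.
> 4. Otherwise add the factor leading $\omega$ to $H$. If this is the $\nu_s$-th addition of the stage, **abort**. If not, return to step 1.
>
> **Output:** The core $A_d$ and the region $\mathcal E=\{x:\ell_{s,H_s,A_s}(x)\le R_s/N\text{ for }s=1,\dots,d\}$.

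Figure 1: Subroutine *Core*

The probe amounts to one linear program for each component and row. Set the corresponding weighted derivative at that row equal to 1, and minimize the right side of $(*)$.

**The dictionary of a core.** Apply Gram–Schmidt, in a fixed order, to the dummy variables spanning $\mathcal P_d(H_d)$, using the form $N^{-1}\sum_{i\in A_d}f(\mathbf x_i)f'(\mathbf x_i)$. Discard null vectors, and scale the others by powers of two to have norm in $(\frac12,1]$. This gives at most $D_d$ functions $\psi_l$. The dictionary $\mathcal D$ has one group $\{z_T\psi_l/R_d\}_l$ for each term $T$ that avoids $H_d$ and has $|T|\le d$. Expanding each $P_T$ of (1) in the $\psi_l$ on $A_d$ defines a linear map $\beta:\mathcal P_d\to\mathbf R^{\mathcal D}$.

The *sparse fit* of a function $f$ is computed in three steps:

1. Find $P_0\in\mathcal P_d$ minimizing $\Psi_d(P_0)+2\bar KM_d\|f-P_0\|_{1,A_d}$, which is a linear program.
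2. Keep the $\bar KD_d$ entries of $\beta(P_0)$ of largest magnitude.
3. Round them to multiples of $1/(Mn)$.

Call the result $\hat\beta(f)$, and put $\tilde f=\sum_{g\in\mathcal D}\hat\beta_g(f)\,g$.

> **Input:** The data, and $K,d,\delta,\alpha$.
>
> **Initialization:** $\eta=0$.
>
> **Repeat** $b\,\Xi$ times:
>
> 1. For each $m=-b,\dots,b$, set $\mathcal U=\{x:\lfloor\eta(x)\rfloor=m\}$. While at least $n_0$ rows lie in $\mathcal U$, run Core on them, record the *cell* $\mathcal C=\mathcal U\cap\mathcal E$, and replace $\mathcal U$ by $\mathcal U\setminus\mathcal E$.
> 2. The *directions* of a cell are the members of its dictionary, the constant 1, and $g_0=(\tilde\eta-\eta)/(3M)$, where $\tilde\eta$ is the sparse fit on its core.
> 3. The *candidates* are $\eta$ itself and the functions $\eta+tg1_{\mathcal C}$ clipped to $[-b,b]$. Here $\mathcal C$ is a cell, $g$ is one of its directions, and $t\in[-1,1]$ is a multiple of $1/n$.
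> 4. Replace $\eta$ by a candidate whose loss $L$ is within 1 of the smallest.
>
> **Output:** $\hat\eta=\eta$. If a call to Core aborts, output $\hat\eta=0$.

Figure 2: Method *Logit-LMP*

All the linear programs have rational data of polynomial bit length, and $L$ need only be evaluated to constant accuracy. The running time is therefore polynomial in $n$, $(pq)^d$ and $M$.

## 3 Theoretical Analysis

### 3.1 Prediction Accuracy

We first compare the training loss with that of the best sparse model, and then bound the risk. The proofs follow the statements. Write
$$\Lambda=(K\log n/\delta)^{c_d},\qquad\epsilon_n=\frac{3\Lambda\log(p/\alpha)}n,$$
where $c_d=(2d)^{O(d)}$ is a sufficiently large constant depending only on $d$.

**Theorem 1.** *The output $\hat\eta$ depends on at most $\Lambda$ factors, and lies in a nonrandom class $\mathcal F$ with $\log|\mathcal F|\le\Lambda\log p$. Under Assumption A1, with probability at least $1-\alpha$ over the design, every response vector $\mathbf y\in\{0,1\}^n$ satisfies*
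$$L(\hat\eta)\le\inf_{P\in\mathcal P_{d,K}}L(P)+\Lambda\log(p/\alpha).$$

Now let the pairs $(\mathbf x_i,y_i)$ be independent copies of $(X,Y)$. Put $\pi^*(x)=\Pr(Y=1\mid X=x)$ and $\hat\pi=\sigma(\hat\eta)$. Call the model *well specified* if $\pi^*$ is a pointwise limit of functions $\sigma(P)$ with $P\in\mathcal P_{d,K}$. Let $\mathcal R(\eta)$ be the expected negative log-likelihood of a new observation, and let
$$\mathsf H^2(\pi,\pi')=E\big[(\sqrt\pi-\sqrt{\pi'})^2+(\sqrt{1-\pi}-\sqrt{1-\pi'})^2\big].$$

**Theorem 2.** *Suppose that Assumption A1 holds.*

*(i) If the model is well specified, then with probability at least $1-2\alpha$,*
$$\mathsf H^2(\pi^*,\hat\pi)\le\epsilon_n\qquad\text{and}\qquad E_X\,\mathrm{KL}\big(\pi^*(X)\,\|\,\hat\pi(X)\big)\le(b+3)\epsilon_n.$$

*(ii) For any $\pi^*$ and any $\gamma\in(0,1]$, the choice $\alpha=1/n$ gives*
$$E\,\mathcal R(\hat\eta)\le(1+\gamma)\inf_{P\in\mathcal P_{d,K}}\mathcal R(P)+\frac{10\,b\Lambda\log(pn)}{\gamma n}.$$

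**Corollary 1.** *Under Assumption A1, let $Y=1\{P(X)>0\}$ with $P\in\mathcal P_{d,K}$. With probability at least $1-2\alpha$, the classifier $1\{\hat\eta>0\}$ has error at most $2\epsilon_n$. For fixed $d$, error $\epsilon$ is thus reached in polynomial time from $\epsilon^{-1}\mathrm{poly}\big(K,1/\delta,\log\frac p{\alpha\epsilon}\big)$ examples.*

These results rest on the following proposition, proved in Section 3.3.

**Proposition 1.** *Under Assumption A1, with probability at least $1-\alpha$, Core aborts on no set $I$ of at least $n_0$ rows. Whenever it does not abort, the core $A=A_d$ has the following properties.*

*(a) $A=\{i\in I:\mathbf x_i\in\mathcal E\}$ and $|A|\ge|I|/2$.*

*(b) On $A$ we have $|g|\le1$ for all $g\in\mathcal D$, and $P=\sum_g\beta_g(P)g$ for all $P\in\mathcal P_d$.*

*(c) For every function $f$ and every $P\in\mathcal P_{d,K}$,*
$$\|\hat\beta(f)-\beta(P)\|_1\le\frac M{|A|}\sum_{i\in A}|f(\mathbf x_i)-P(\mathbf x_i)|+\frac1n.$$

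Property (c) takes the place of strong convexity. It lets a single step remove a fixed fraction of the excess loss on a cell.

**Lemma 1.** *Let $A$ be the set of rows in a cell. Suppose that $P\in\mathcal P_{d,K}$ satisfies $\Delta_A:=L_A(\eta)-L_A(P)\ge1$. Then for some direction $g$ and some $t\in[-1,1]$,*
$$L_A(\eta)-L_A(\eta+tg)\ge\frac{\Delta_A}{10^6\,bM^3}.$$

*Proof.* All sums, inner products and pointwise bounds refer to $A$, on which $m\le\eta<m+1$. Let $r_i=y_i-\sigma(\eta(\mathbf x_i))$, $w=\sigma'(m)$ and $W=w|A|$.

Let $\phi(t)=e^{-t}+t-1$. This function is convex, and is at least $\min(t,t^2)/3$ for $t\ge0$. Since $|(\log\sigma')'|\le1$, integrating twice as in [2] gives, for any function $u$,
$$\frac we\sum\phi(|u|)\ \le\ L_A(\eta+u)-L_A(\eta)+\langle r,u\rangle\ \le\ 2w\sum u^2.\tag{2}$$
The upper bound requires $|u|\le1$.

Property (c), applied to the constant polynomial $m$, gives $|\tilde\eta-m|\le M+1$. Hence $|g_0|\le1$, and all directions are bounded by 1.

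Now let $u=P-\eta$, let $\bar u$ be the average of $|u|$, and put $\Gamma=\langle r,u\rangle$. By (b), (c) and (2),
$$u=3Mg_0+\sum_{g\in\mathcal D}v_gg,\qquad\|v\|_1\le M\bar u+\frac1n,\qquad\Gamma\ge\Delta_A+\frac we\sum\phi(|u|).\tag{3}$$

*Case 1: $\bar u<1$.* Here $|u|\le5M$. So $V=w\sum u^2$ satisfies $\Gamma\ge\Delta_A+V/(45M)$. Using $W\bar u^2\le V$, $W\le n/4$ and $\Gamma\ge1$, we get
$$W\|v\|_1^2\le2M^2V+1\le91M^3\Gamma,$$
$$w\sum(3Mg_0)^2\le2V+2W\|v\|_1^2\le272M^3\Gamma.$$
By (3), one of the functions $3Mg_0$ and $\pm\|v\|_1g$, $g\in\mathcal D$, has inner product at least $\Gamma/2$ with $r$. Call it $u'$. It satisfies $|u'|\le3M$ and $w\sum u'^2\le272M^3\Gamma$. The step $u'/(2176M^3)$ has the required form, and by (2) it lowers the loss by at least $\Gamma/(8704M^3)$.

*Case 2: $\bar u\ge1$.* Jensen's inequality gives $\Gamma\ge W\bar u/9$. The coefficients in (3) have total magnitude at most $5M\bar u$, so some direction has $|\langle r,g\rangle|\ge W/(45M)$. A step with $|t|=1/(180M)$ then lowers the loss by at least $W/(16200M^2)$.

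It remains to compare $W$ with $\Delta_A$. Let $n^-$ count the rows with label 0 if $m\ge0$, and the rows with label 1 if $m<0$. Since $e^{-|\eta|}\le4\sigma'(\eta)\le11w$,
$$\Delta_A\le L_A(\eta)\le11W+bn^-,\qquad|\langle r,1\rangle|\ge n^--11W.$$
If $n^-\le22W$, then $\Delta_A\le33bW$ and the step just found suffices. Otherwise $\Delta_A\le2bn^-$, and a unit step in the constant direction lowers the loss by at least $n^--13W\ge n^-/3$. □

*Proof of Theorem 1.* We first count the possible outputs. The region and dictionary of a core are determined by $N$, the sets $H_s$, and $d$ Gram matrices of order at most $D_d$ with entries in $\{0,\dots,n\}$. By (a), each value of $m$ yields at most $\log_2n\le2b$ cells. Given the current $\eta$, a cell is therefore specified by $m$ and at most $2b$ such descriptions.

A direction is the constant, a dictionary element, or is specified by $\hat\beta(\eta)$. This vector has at most $M$ nonzero entries, all multiples of $1/(Mn)$. By (c) with $P=0$, they are bounded by $Mb+1$. So each iteration is described by $\xi^{(2d)^{O(d)}}\log p$ bits and involves at most $2bh_d+dM$ new factors. Multiplying by $b\,\Xi$ proves the first assertion.

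Now work on the event of Proposition 1, which does not involve $\mathbf y$. Fix $P\in\mathcal P_{d,K}$, and let $\Delta=L(\eta)-L(P)$ at the start of an iteration. There are at most $6b^2$ cells. At most $3bn_0$ rows lie in no cell, and each has loss at most $2b$. Hence, if $\Delta\ge12b^2n_0$, some cell has $\Delta_A\ge\Delta/(12b^2)\ge1$. Lemma 1 then gives a step that gains at least $\Delta/\Xi$.

Rounding $t$ costs at most 1, because the loss of a row is 1-Lipschitz in $\eta$. Clipping costs at most $ne^{-b}\le1$, and the approximate choice of candidate costs at most 1. Since $\eta$ itself is a candidate, in all cases the next excess $\Delta'$ satisfies
$$\Delta'\le(1-1/\Xi)\Delta+12b^2n_0/\Xi+3.$$
Initially $\Delta\le n$. After $b\,\Xi$ iterations,
$$\Delta\le1+12b^2n_0+3\Xi\le\Lambda\log(p/\alpha).\qquad\square$$

*Proof of Theorem 2.* (i) We use the argument of [3]. Let $L^*$ be the negative log-likelihood of the sample under $\pi^*$. It is a limit of values $L(P)$, so $L^*\ge\inf_PL(P)$. For fixed $\eta\in\mathcal F$,
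$$E\,e^{(L^*-L(\eta))/2}=\big(1-\tfrac12\mathsf H^2(\pi^*,\sigma(\eta))\big)^n.$$
By Markov's inequality and a union bound, with probability at least $1-\alpha$ every $\eta\in\mathcal F$ satisfies
$$n\mathsf H^2(\pi^*,\sigma(\eta))\le L(\eta)-L^*+2\log(|\mathcal F|/\alpha).$$
Theorem 1 now gives the first bound. If the likelihood ratio of two distributions is at most $B$, their Kullback–Leibler divergence is at most $(2+\log B)\mathsf H^2$ [17, Lemma 7.23]. Taking $B=1+e^b$ gives the second bound.

(ii) A random variable $\zeta\in[0,1]$ satisfies $Ee^{-\gamma\zeta}\le\exp(-\gamma E\zeta/(1+\gamma))$. Apply this to the loss of a row divided by $2b$, sum over $\mathcal F$, and use Jensen's inequality. This yields
$$E\Big[\frac{\mathcal R(\hat\eta)}{1+\gamma}-\frac{L(\hat\eta)}n\Big]\le\frac{2b\log|\mathcal F|}{\gamma n}.$$
We always have $L(\hat\eta)\le2bn$. Theorem 1 with $\alpha=1/n$ therefore gives $EL(\hat\eta)\le n\mathcal R(P)+\Lambda\log(pn)+2b$ for each $P\in\mathcal P_{d,K}$. Combining the two bounds proves (ii). □

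*Proof of Corollary 1.* For small $c>0$, the functions $\sigma(t(P-c))$ converge to $1\{P>0\}$ as $t\to\infty$. So the model is well specified. At a misclassified point, the integrand of $\mathsf H^2$ is at least $2-\sqrt2>1/2$. □

### 3.2 Variable Selection Accuracy

With unbounded coefficients, a large effect can be masked almost everywhere by a larger one. We therefore measure the importance of a factor by its *influence*,
$$\mathrm{Inf}_j(\pi)=\frac1q\sum_aE\big(\pi(X)-\pi(X^{j\to a})\big)^2.$$
Under Assumption A1 every point has positive probability, so the influence vanishes exactly when $\pi$ does not depend on factor $j$. Let $\widehat{\mathrm{Inf}}_j$ be the same quantity with the expectation replaced by the average over the training rows. Define
$$\hat J=\{j:\widehat{\mathrm{Inf}}_j(\hat\pi)>9\epsilon_n/\delta\}.$$

**Theorem 3.** *Suppose that Assumption A1 holds and the model is well specified. With probability at least $1-3\alpha$, the set $\hat J$ contains only factors on which $\pi^*$ depends, and contains every $j$ with $\mathrm{Inf}_j(\pi^*)>36\epsilon_n/\delta$.*

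*Proof.* The map $f\mapsto\mathrm{Inf}_j(f)^{1/2}$ is a seminorm. Assumption A1 gives $\sum_aEf(X^{j\to a})^2\le Ef(X)^2/\delta$, so $\mathrm{Inf}_j(f)\le4Ef^2/\delta$. Also $E(\hat\pi-\pi^*)^2\le\mathsf H^2(\pi^*,\hat\pi)$. On the event of Theorem 2(i), it follows that
$$\big|\mathrm{Inf}_j(\hat\pi)^{1/2}-\mathrm{Inf}_j(\pi^*)^{1/2}\big|\le2\sqrt{\epsilon_n/\delta}.$$

For $n$ independent copies of a variable in $[0,1]$, the square roots of the sample mean and the true mean differ by more than $t$ with probability at most $2e^{-nt^2}$. This follows from the Chernoff bound and $\mathrm{KL}(a\|a')\ge(\sqrt a-\sqrt{a'})^2$. Take $t^2=\epsilon_n$ and a union bound over $\mathcal F$ and $j$, which adds at most $\alpha$ to the failure probability. We obtain, for all $j$,
$$\big|\widehat{\mathrm{Inf}}_j(\hat\pi)^{1/2}-\mathrm{Inf}_j(\pi^*)^{1/2}\big|\le3\sqrt{\epsilon_n/\delta}.$$
Both claims follow. □

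### 3.3 Existence of Cores

This section proves Proposition 1. Lemmas 2 and 3 describe what a completed stage achieves. Lemmas 4 and 5 show that every stage completes.

Throughout stage $s$ we have $H\supseteq H_{s-1}$, $|H|\le h_s$ and $A\subseteq A_{s-1}$. Each nonempty term $S$ that avoids $H$ and has $|S|\le s$ gives its own component of $\Omega_{s,H}$, which is at least $\|\partial_SP\|_{\infty,A}$. So (1) yields, for $P\in\mathcal P_s$,
$$\|P-P_\emptyset\|_{\infty,A}\le\Omega_{s,H}(P),\qquad\sum_{T\ne\emptyset}\|P_T\|_{\infty,A}\le(2^s-1)\,\Omega_{s,H}(P).\tag{4}$$

**Lemma 2.** *Stage $s$ deletes at most $\theta_sN$ rows, whether it ends or aborts.*

*Proof.* Consider one run of the trimming step. The Gram matrix has integer entries, order at most $D_s$ and trace at most $nD_s$. Up to sign, the product of its nonzero eigenvalues is a coefficient of its characteristic polynomial. This product therefore lies between 1 and $(nD_s)^{D_s}$.

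Deleting a row of leverage 1 lowers the rank. Deleting a row of leverage $\ell<1$ preserves the rank and multiplies the product by $1-\ell\le e^{-R_s/N}$. So one run deletes at most
$$D_s+\frac{ND_s^2\log(nD_s)}{R_s}\le D_s+\frac{\theta_sN}{4\nu_s}$$
rows. There are at most $\nu_s$ runs, and $\nu_sD_s\le\theta_sR_s/4\le\theta_sN/4$. □

**Lemma 3.** *If $s=0$, or if stage $s$ ends without aborting, then every component $\omega$ of $\Psi_s$ satisfies*
$$\omega(P)\le M_s\|P\|_{1,A_s}+\tau_s\Psi_s(P)\qquad\text{for all }P\in\mathcal P_s.\tag{5}$$

*Proof.* The case $s=0$ is immediate. For the components that come from $\Omega_{s,H_s}$, multiply the negation of $(*)$ by $\lambda_s$.

One component remains, and we take all norms over $A_s$. After trimming, every $Q\in\mathcal P_s(H_s)$ satisfies
$$\|Q\|_\infty^2\le\frac{R_s}N\sum_{i\in A_s}Q(\mathbf x_i)^2\le R_s\|Q\|_\infty\|Q\|_1.$$
Apply this to $P_\emptyset$ and use (4) twice:
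$$\|P\|_\infty\le R_s\|P\|_1+(R_s+1)\Omega_{s,H_s}(P)\le M_s\|P\|_1+\tau_s\Psi_s(P).\qquad\square$$

We next make precise the idea that few factors can be predictable. An *$s$-test* is a pair $(j,Q)$, where $Q\in\mathcal P_s$ depends on at most $2h_s$ factors. It defines two sets,
$$E=\{x:|Q(x)|>1\},\qquad B=\{x:x^{j\to a}\in E\text{ for some }a\}.$$
One may view the test as a bet on factor $j$ that is placed on $B$ and lost on $E$.

A sequence of tests $(j_l,Q_l)$ is *ordered* if the $j_l$ are distinct and $Q_l$ does not depend on $j_{l'}$ for any $l'>l$. Its *score* is
$$Z(x)=\sum_l\Big(\frac\delta2\,1_{B_l}(x)-1_{E_l}(x)\Big).$$

**Lemma 4.** *Under Assumption A1, the following holds with probability at least $1-\alpha$. For every $s\le d$ and every ordered sequence of $\kappa_s$ $s$-tests, fewer than $U_s$ rows have $Z(\mathbf x_i)\ge b$.*

*Proof.* Fix a sequence, and condition on all factors except the one belonging to the last test. This fixes all earlier summands of $Z$, and it fixes whether $X\in B$ for the last test. If $X\notin B$, the last summand is zero. If $X\in B$, then $E$ has conditional probability at least $\delta$, so the exponential of the last summand has conditional mean at most
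$$e^{\delta/2}\big(1-\delta(1-e^{-1})\big)\le1.$$
Induction gives $E\,e^{Z(X)}\le1$, and so $\Pr(Z(X)\ge b)\le1/n$. The probability that $U_s$ or more rows have $Z\ge b$ is at most
$$\binom n{U_s}n^{-U_s}\le\frac1{U_s!}\le4e^{-U_s}.$$

The score depends on each test only through $(j,E)$. There are at most $p^{2h_s+1}$ choices for $j$ and the factors of $Q$. Given these, the polynomials $\pm Q-1$ lie in a space of dimension at most $2^sD_s$, on a domain of at most $q^{2h_s}$ points. By Sauer's lemma, each has at most $(q^{2h_s}+1)^{2^sD_s}$ possible positivity sets. The logarithm of the number of pairs $(j,E)$ is thus at most $2^{s+3}h_sD_s\log(pq)$. A union bound over sequences and over $s$ finishes the proof. □

**Lemma 5.** *On the event of Lemma 4, Core does not abort on any set of at least $n_0$ rows.*

*Proof.* Suppose that it aborts in stage $s$, and let $A'$ be the row set at that moment. We show that each of the $\nu_s$ additions gives a test that is often placed on $A'$ and rarely lost there.

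Consider one addition, with current sets $H$ and $A\supseteq A'$. Write the violated component as $P\mapsto\omega(\partial_{j,a}P)$, and scale $P$ so that its value is 1. Then $(*)$ gives
$$\|P\|_{1,A}<1/C_s,\qquad\Psi_{s-1}(\partial_{j,a}P)\le\Omega_{s,H}(P)<1/\tau_s.$$

*The derivative is spread over many rows.* Since $\tau_{s-1}=\tau_s/2$, inequality (5) for stage $s-1$ gives
$$\|\partial_{j,a}P\|_{1,A_{s-1}}\ge\frac1{2M_{s-1}}.$$
We also have $\|\partial_{j,a}P\|_{\infty,A_{s-1}}\le1/\tau_s$. Put $\rho=1/(16M_{s-1})$. It follows that $|\partial_{j,a}P|>4\rho$ on at least $\tau_sN/(4M_{s-1})=2\theta_sN$ rows of $A_{s-1}$. By Lemma 2, at least $\theta_sN$ of these rows are in $A'$. Each of them satisfies
$$\max\big\{|P(\mathbf x_i^{j\to a})|,\,|P(\mathbf x_i^{j\to0})|\big\}>2\rho.\tag{6}$$

*The polynomial can be made sparse.* We use Maurey's sampling argument [20]. Expand $P$ relative to $H$, and let $\Sigma=\sum_{T\ne\emptyset}\|P_T\|_{\infty,A}$. By (4), $\Sigma\le2^s/\tau_s$.

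Draw $\mu_s$ nonempty terms independently, with probabilities $\|P_T\|_{\infty,A}/\Sigma$. Let $P'$ be $P_\emptyset$ plus the average of the sampled functions $\Sigma\,z_TP_T/\|P_T\|_{\infty,A}$. If $\Sigma=0$, take $P'=P_\emptyset$.

Consider the at most $nq$ points $\mathbf x_i^{j\to a'}$ with $i\in A$. Since $j\notin H$, each $P_T$ takes the same value there as at $\mathbf x_i$. At such a point the sampled functions are therefore bounded by $\Sigma$ and have mean $P-P_\emptyset$. By Hoeffding's inequality, $|P'-P|>\rho/2$ there with probability at most
$$2e^{-\mu_s\rho^2/(8\Sigma^2)}\le2(2nq)^{-2}.$$
So we may fix a draw for which $|P'-P|\le\rho/2$ at all these points.

The polynomial $Q=P'/\rho$ depends on $H$ and on at most $s\mu_s$ other factors, so $(j,Q)$ is an $s$-test. By (6), at least $\theta_sN$ rows of $A'$ lie in $B$. A row of $A'$ in $E$ has $|P|>\rho/2$, so the number of such rows is at most
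$$\frac{2N}{\rho C_s}=\frac{\delta\theta_sN}4.$$

*There cannot be $\nu_s$ such tests.* List the tests in order of addition. The polynomial of each test involves at most $s\mu_s$ of the factors added later. Repeatedly keep the earliest remaining test, and discard the later tests whose factor it involves. Since $\nu_s=\kappa_s(s\mu_s+1)$, this produces an ordered sequence of $\kappa_s$ tests. Its score satisfies
$$\sum_{i\in A'}Z(\mathbf x_i)\ge\frac{\kappa_s\delta\theta_sN}4.$$
On the other hand, $Z\le\kappa_s\delta/2$ everywhere. Lemma 4, together with $U_s\le\theta_sN/4$ and $b=\kappa_s\delta\theta_s/8$, gives
$$\sum_{i\in A'}Z(\mathbf x_i)<\frac{U_s\kappa_s\delta}2+Nb\le\frac{\kappa_s\delta\theta_sN}4.$$
This is a contradiction. □

*Proof of Proposition 1.* The first assertion follows from Lemmas 4 and 5.

(a) Leverage can only increase when $A$ shrinks or $H$ grows. A row deleted in stage $s$ therefore exceeds the threshold for $\ell_{s,H_s,A_s}$, while a retained row does not. By Lemma 2, the fraction of rows deleted is at most $\sum_s\theta_s\le1/2$.

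(b) Trimming gives $|\psi_l|\le\sqrt{R_d}$ on $A$. The expansion holds by construction.

(c) All norms are over $A$. A coefficient of $P_T$ in the basis $(\psi_l)$ has magnitude at most $2\|P_T\|_\infty$. With (4), this gives
$$\|\beta(F)\|_1\le2^{d+1}D_dR_d\,\Psi_d(F)\qquad\text{for all }F\in\mathcal P_d.\tag{7}$$

The rest is the null space argument of compressed sensing [11]. Let $P\in\mathcal P_d(J)$ with $|J|\le K$. At most $\bar K$ components of $\Psi_d$ differentiate only in factors of $J$. Denote their sum by $\Psi^J$. All other components vanish at $P$.

Put $F=P_0-P$, where $P_0$ is the minimizer in the sparse fit. The triangle inequality and (5), with $\tau_d=1/(4\bar K)$, give
$$\Psi_d(P_0)-\Psi_d(P)\ge\Psi_d(F)-2\Psi^J(F)\ge\tfrac12\Psi_d(F)-2\bar KM_d\|F\|_1.$$
By the minimality of $P_0$, the left side is at most $2\bar KM_d(\|f-P\|_1-\|f-P_0\|_1)$. Since $\|F\|_1\le\|f-P\|_1+\|f-P_0\|_1$, we obtain
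$$\Psi_d(F)\le8\bar KM_d\|f-P\|_1.$$
By (7), $\|\beta(P_0)-\beta(P)\|_1\le\frac M2\|f-P\|_1$.

The vector $\beta(P)$ has at most $\bar KD_d$ nonzero entries. Keeping the $\bar KD_d$ largest entries of $\beta(P_0)$ therefore at most doubles this distance, and rounding adds at most $1/n$. Since $|A|\le N$, property (c) follows. □

Assumption A1 was used here only to rule out an abort. On any design, a run that finishes thus certifies the loss bound of Theorem 1.

## 4 Examples

**Designs.** Assumption A1 holds in each of the following cases, none of which requires the distribution to be known.

- Independent factors whose levels all have probability at least $\delta$.
- A Markov chain along a sequence, with initial and transition probabilities at least $c$. Here $\delta=c^2$.
- A Markov random field on any graph, in which changing one factor changes the log-probability by at most $c$. Here $\delta=e^{-c}/q$, and no decay of correlations is needed.
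- An arbitrary distribution observed through independent noise that reports each level with probability at least $\delta$.

**Responses.** With $q=4$ and $d=2$, the class $\mathcal P_{d,K}$ consists of models with main effects and two-way interactions among $K$ sequence positions, the type fitted to splice sites in [16, 19]. Corollary 1 covers decision lists whose conditions involve at most $d$ factors each, since geometrically decreasing coefficients represent them. Theorem 2(i) also covers the intermediate case, in which a rule determines the label on part of the space and the label is random elsewhere.

## 5 Concluding Remarks and Perspectives

We have shown that a little conditional randomness in each factor is enough for greedy selection in logistic models with interactions. The guarantees are uniform over the coefficients, and the risk is of order $\log(p)/n$ up to factors polynomial in $K$, $1/\delta$ and $\log n$.

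The result has three limitations. The exponent $c_d$ is large, so the theorems establish polynomial complexity and do not give practical sample sizes. The fitted log-odds uses few factors but is piecewise polynomial, and we do not know whether a single polynomial of degree $d$ with the same guarantee can be found efficiently. Finally, Logit-LMP differs from Logit-GOMP in that it trims the sample and changes basis. Whether these steps can be removed for $d\ge2$ remains open.

Proposition 1 involves neither the response nor the loss. It may therefore be useful for other generalized linear models, and for regression on samples subject to arbitrary selection.
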